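\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amssymb}
\usepackage[body={16cm,24cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\title[Equivalence of derivatives in Wasserstein space]
{Equivalence of continuous derivatives on the Wasserstein space
of the torus: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the theorem of Capuani, Marigonda and
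Quincampoix identifying the linear derivative of a continuous function on
$\PP(\T)$ with its derivatives along variations, when the spatial gradient is
jointly continuous. The passage from variations to the linear derivative is
proved in full, under weaker assumptions. The opposite passage is proved for
all admissible variations of exponent $q>1$, and in a modified form for $q=1$,
which covers flat variations. Counterexamples show that the original statement
needs these corrections. The same method proves their comparison principle for
Lipschitz sub- and supersolutions of a multiagent Hamilton--Jacobi--Bellman
equation, for $q>1$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the relation between two ways of differentiating a
function $U$ on the space $\PP(\T)$ of probability measures on the torus. One
can mix a measure $m$ with another measure, which leads to the linear
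derivative $P_m=\frac{\delta U}{\delta m}(m,\cdot)$. One can also displace the
mass of $m$, which leads to a vector field $p_m$. In the regular case one
expects $p_m=\nabla P_m$.

This relation is well known in mean field game theory, where $p_m$ is defined
by lifting $U$ to a space of random variables: see the appendix of \cite{CDLL},
Propositions 5.48 and 5.51 in \cite{CD}, and, for a recent account of the
subject, Section 4 of \cite{Ber}. Manifolds are treated in \cite{RW}. Capuani,
Marigonda and Quincampoix \cite{CMQ} replaced the lift by families of transport
plans, called admissible variations. Their Theorem 3.10 asserts, for jointly
continuous $p_m=\nabla P_m$, that a linear derivative gives a derivative along
all such families (part A), and that a derivative along flat, transport map or
Eulerian variations gives back the linear derivative (part B).

The difficulty is in part B, because a map cannot split an atom, whereas mixing
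does. The converse results of \cite{CDLL,CD} start from differentiability of
the lift, where splitting is allowed from the outset, and the one in \cite{CD}
also asks for a Lipschitz derivative. The argument of \cite{CMQ} relies on the
structure theory of absolutely continuous curves (Theorem 8.3.1 and Proposition
8.4.6 in \cite{AGS}), applied to the segment $(1-s)m+sm'$. However, a segment
between two distinct Dirac masses solves no continuity equation with integrable
velocity, as one sees by testing with a function equal to $0$ near one atom and
to $1$ near the other.

Our proof of part B rests on two observations. First, finitely many particles
moving on straight lines meet only finitely many times, and at all other times
their motion is a transport map variation. This gives an integral formula,
which extends by density to every superposition of straight motions of bounded
speed. Second, one reaches $(1-s)m+sm'$ by moving a fraction $s$ of the mass
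along straight lines, and the measure stays close to $m$ during the whole
motion. Apart from uniform continuity, we use only the density of finitely
supported measures and calculus in one variable. No lift, optimal plan, duality
or theory of the continuity equation is needed.

Several ingredients have precedents. For part A we use the usual mean value
argument on segments, as in \cite{CD,RW,CMQ}. Moving a small mass appears in
Corollary 2.2(4) of \cite{RW}, where $U((1-s)m+s\delta_x)$ is differentiated in
$x$; that paper also proves integral identities first for discrete measures.
The finiteness of collisions along discrete couplings is used, for another
purpose, in \cite{CSS}.

Part A cannot be proved exactly as printed in \cite{CMQ}. Already for linear
$U$, it fails for the exponent $q=1$, for flat variations, and for Eulerian
variations which are not admissible (Example \ref{ex:sharp}). We prove it for
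all admissible variations with $q>1$. For $q=1$ and for flat variations, we
prove it with the first order term written through $P_m$. Part B needs no
correction. In both parts, continuity of $U$ replaces Lipschitz continuity.

Section \ref{sec:var} fixes the notation and recalls the classes of variations.
Section \ref{sec:diff} contains the equivalence theorem and its complete proof.
Section \ref{sec:HJB} is a supplement, in which the same particle argument
yields the comparison principle of \cite{CMQ} for Lipschitz sub- and
supersolutions, with $q>1$.

\section{Admissible variations on the Wasserstein space}\label{sec:var}

\subsection{Preliminaries}
For $x,y\in\T=\R^d/\mathbb Z^d$, we write $y-x$ for the representative of the
difference in $[-\frac12,\frac12)^d$, so that $|y-x|$ is the distance between
$x$ and $y$. The symbol $\sharp$ denotes the pushforward, and $\Pi(m,m')$ is
the set of plans with marginals $m,m'$. For $1\le q<\infty$ we set
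\[
\|\pi\|_q=\Big(\int|y-x|^q\,d\pi(x,y)\Big)^{1/q},\qquad
W_q(m,m')=\min_{\pi\in\Pi(m,m')}\|\pi\|_q .
\]
Every $W_q$ metrizes weak convergence on $\PP(\T)$. If $K$ is a compact metric
space, then $\PP(K)$ is weakly compact, and finitely supported measures are
dense in it.

We use the mean value theorem in the following standard form.
\begin{itemize}
\item[(MV)] Let $f,g\in C^0([a,b])$. If
$\liminf_{h\to0^+}\frac{g(s+h)-g(s)}h\ge f(s)$ for all but finitely many $s$,
then $g(b)-g(a)\ge\int_a^bf$. In particular, equality holds if $f$ is the right
derivative of $g$ outside a finite set.
\end{itemize}

\subsection{Classes of variations}

\begin{definition}[\cite{CMQ}]
A \emph{variation from} $m\in\PP(\T)$ is a Borel family of plans
$\pi_t\in\Pi(m,m_t)$, $t\in[0,t_0]$. It is \emph{$q$-admissible} if
$\|\pi_t\|_q=O(t)$ as $t\to0^+$. It is called
\begin{enumerate}
\item a \emph{transport map variation} if $\pi_t=(\Id,\Id+t\phi)\sharp m$ for a
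Borel vector field $\phi$;
\item a \emph{flat variation} if $\pi_t=(1-t)(\Id,\Id)\sharp m+t\pi$ for some
$\pi\in\Pi(m,m')$, so that $m_t=(1-t)m+tm'$;
\item an \emph{Eulerian variation} (of exponent $q$) if $\pi_t$ is the law of
$(\gamma(0),\gamma(t))$ for a random integral curve $\gamma$ of a Borel field
$v_t(x)$ with $\iint|v_t|^q\,dm_t\,dt<\infty$.
\end{enumerate}
\end{definition}

The definition of admissibility in \cite{CMQ} also requires
$\pi_t\rightharpoonup(\Id,\Id)\sharp m$, which follows from
$\|\pi_t\|_q\to0$. Every $q$-admissible variation is $1$-admissible. Transport
map variations with $\phi\in L^q_m$ are $q$-admissible, and so are Eulerian
variations with bounded velocity. A flat variation has
$\|\pi_t\|_q=t^{1/q}\|\pi\|_q$. Hence it is $1$-admissible, but for $q>1$ it is
$q$-admissible only when it is constant.

\section{Differentiation in the Wasserstein space}\label{sec:diff}

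\subsection{Derivative along variations}
Throughout this section we assume:
\begin{itemize}
\item[(H)] $U:\PP(\T)\to\R$ is continuous, $P_m\in C^1(\T)$ for every $m$, and
$(m,x)\mapsto p_m(x):=\nabla P_m(x)$ is continuous.
\end{itemize}
By compactness, the nondecreasing function
\[
\omega(r):=\sup\{|p_m(x)-p_{m'}(y)|:\ W_1(m,m')+|y-x|\le r\}
\]
is bounded and tends to $0$ as $r\to0^+$.

\begin{definition}[\cite{CMQ}]
The field $p_m$ is a \emph{derivative of $U$ along the variation} $\{\pi_t\}$
from $m$ if
\begin{equation}\label{D}\tag{D}
U(m_t)-U(m)=\int\langle p_m(x),y-x\rangle\,d\pi_t(x,y)+o(t).
\end{equation}
\end{definition}

We also consider the expansion written through the potential,
\begin{equation}\label{P}\tag{P}
U(m_t)-U(m)=\int\big(P_m(y)-P_m(x)\big)\,d\pi_t(x,y)+o(t).
\end{equation}
Unless stated otherwise, ``all variations'' of a class means all of them, from
every $m$.

\begin{proposition}[Segments]\label{prop:flat}
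If one of the expansions \eqref{D}, \eqref{P} holds along all flat variations,
then the same expansion holds along all $1$-admissible variations.
\end{proposition}

\begin{proof}
Let $k_m(x,y)$ be the integrand of the expansion in question. In both cases
\[
k_m(x,x)=0,\qquad |k_\mu(x,y)-k_m(x,y)|\le\omega(W_1(\mu,m))\,|y-x|.
\]
Let $\pi\in\Pi(m,m')$ and $\mu_s=(1-s)m+sm'$. For $s<1$, the flat variation
generated by $(1-s)\pi+s(\Id,\Id)\sharp m'\in\Pi(\mu_s,m')$ has second marginal
$\mu_{s+t(1-s)}$. Hence $s\mapsto U(\mu_s)$ has right derivative
$\int k_{\mu_s}\,d\pi$. Since $W_1(\mu_s,m)\le\|\pi\|_1$, (MV) gives
\[
\Big|U(m')-U(m)-\int k_m\,d\pi\Big|\le\omega(\|\pi\|_1)\,\|\pi\|_1 .
\]
For $\pi=\pi_t$ with $\|\pi_t\|_1=O(t)$, the right hand side is $o(t)$.
\end{proof}

\begin{proposition}[Straight lines]\label{prop:lines}
Suppose that \eqref{D} holds along all transport map variations from finitely
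supported measures. Let $\sigma\in\PP(\T\times\R^d)$ have compact support, and
let $\mu_\tau$ be its image under $(x,v)\mapsto x+\tau v$. Then
\begin{equation}\label{eq:lines}
U(\mu_1)-U(\mu_0)=\int_0^1\!\!\int
\langle p_{\mu_\tau}(x+\tau v),v\rangle\,d\sigma(x,v)\,d\tau .
\end{equation}
\end{proposition}

\begin{proof}
If $\sigma^n\rightharpoonup\sigma$ on a fixed compact set, then for each $\tau$
we have $\mu^n_\tau\rightharpoonup\mu_\tau$, and so
$p_{\mu^n_\tau}\to p_{\mu_\tau}$ uniformly. Thus both sides of \eqref{eq:lines}
pass to the limit, and we may assume that
$\sigma=\sum_{i=1}^Na_i\delta_{(x_i,v_i)}$ with distinct pairs $(x_i,v_i)$.

For $i\ne j$, a \emph{collision} $x_i+\tau v_i=x_j+\tau v_j$ occurs for only
finitely many $\tau\in[0,1]$. Indeed, it never occurs if $v_i=v_j$, and
otherwise we use that a bounded segment of $\R^d$ contains finitely many points
of $\mathbb Z^d$. At a time $\tau$ without collisions, we can choose a field
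$\phi$ with $\phi(x_i+\tau v_i)=v_i$ for all $i$, and then
$\mu_{\tau+h}=(\Id+h\phi)\sharp\mu_\tau$. By \eqref{D}, the right derivative of
$\tau\mapsto U(\mu_\tau)$ at this time is the inner integral in
\eqref{eq:lines}. That integral is continuous in $\tau$, so (MV) applies.
\end{proof}

\subsection{Comparison with the linear derivative}

\begin{definition}[\cite{CDLL}]
The function $U$ is $C^1$ if there is a continuous map
$\frac{\delta U}{\delta m}:\PP(\T)\times\T\to\R$, normalized by
$\int\frac{\delta U}{\delta m}(m,y)\,dm(y)=0$, such that for all $m,m'$
\begin{equation}\label{eq:C1}
\lim_{s\to0^+}\frac{U((1-s)m+sm')-U(m)}s
=\int\frac{\delta U}{\delta m}(m,y)\,d(m'-m)(y).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Assume {\rm(H)}, and set $\bar P_m=P_m-\int P_m\,dm$.
\begin{enumerate}
\item[A)] Let $U$ be $C^1$ with $\frac{\delta U}{\delta m}(m,\cdot)=\bar P_m$.
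Then \eqref{D} holds along all $q$-admissible variations for $q>1$, and
\eqref{P} holds along all $q$-admissible variations for $q\ge1$. In particular:
\begin{enumerate}
\item[A-1)] \eqref{P} holds along all flat variations;
\item[A-2)] \eqref{D} holds along all transport map variations with bounded
$\phi$;
\item[A-3)] \eqref{D} holds along all $q$-admissible Eulerian variations, for
$q>1$.
\end{enumerate}
\item[B)] Conversely, $U$ is $C^1$ with
$\frac{\delta U}{\delta m}(m,\cdot)=\bar P_m$ under any one of the following
conditions:
\begin{enumerate}
\item[B-1)] \eqref{D} holds along all flat variations, or \eqref{P} does;
\item[B-2)] \eqref{D} holds along all transport map variations from finitely
supported measures;
\item[B-3)] \eqref{D} holds along all $q$-admissible Eulerian variations, for
some $q\ge1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We prove A). Formula \eqref{eq:C1} says that \eqref{P} holds along all flat
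variations. By Proposition \ref{prop:flat}, it holds along all admissible ones.
The integrands of \eqref{D} and \eqref{P} differ by at most
$\omega(|y-x|)|y-x|$. So, for every $r>0$, the integrals differ by at most
\[
\omega(r)\|\pi_t\|_1+(\sup\omega)\,r^{1-q}\|\pi_t\|_q^q .
\]
If $q>1$, we obtain \eqref{D} by dividing by $t$ and letting first $t\to0^+$,
then $r\to0^+$.

We prove B). The function $\bar P_m(y)$ is jointly continuous, since
$P_m(y)-P_m(0)=\int_0^1\langle p_m(\tau y),y\rangle\,d\tau$ for $y\in\R^d$. So
only \eqref{eq:C1} has to be checked.

Assume B-2). Let $\lambda$ be the image of $m\otimes m'$ under
$(x,y)\mapsto(x,y-x)$, and apply Proposition \ref{prop:lines} to
\[
\sigma=(1-s)\,m\otimes\delta_0+s\lambda .
\]
Here $\mu_0=m$, $\mu_1=(1-s)m+sm'$, and $W_1(\mu_\tau,m)\le s\sqrt d$ for all
$\tau\in[0,1]$. The mass at rest does not contribute to \eqref{eq:lines}, so
\[
\frac{U((1-s)m+sm')-U(m)}s
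=\int\!\!\int_0^1\langle p_{\mu_\tau}(x+\tau v),v\rangle\,d\tau\,d\lambda(x,v).
\]
As $s\to0^+$, we have $\|p_{\mu_\tau}-\nabla P_m\|_\infty\le\omega(s\sqrt d)\to0$.
The right hand side therefore tends to
$\int(P_m(x+v)-P_m(x))\,d\lambda=\int\bar P_m\,d(m'-m)$, which is
\eqref{eq:C1}.

Assume B-1). The version with \eqref{P} is \eqref{eq:C1} itself, and the version
with \eqref{D} implies B-2) by Proposition \ref{prop:flat}.

Assume B-3). Given a finitely supported $m$ and a field $\phi$, take a smooth
field equal to $\phi(x_i)$ near each atom $x_i$. Its flow generates an
admissible Eulerian variation, equal to $(\Id,\Id+t\phi)\sharp m$ for small
$t$. So B-2) holds again.
\end{proof}

Theorem \ref{thm:main} contains every assertion of Theorem 3.10 in \cite{CMQ},
except that part A there also claims \eqref{D} along all flat and all Eulerian
variations, and does not exclude $q=1$. (Along flat variations, Remark 3.5 of
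\cite{CMQ} passes from \eqref{D} to \eqref{P}, the form retained in A-1.) These
remaining claims are false.

\begin{example}\label{ex:sharp}
Let $d=1$, $q\ge1$ and $1-\frac1q<\alpha<1$. Take $\varphi\in C^1(\mathbb T)$
with $\varphi(x)=|x|^{1/\alpha}$ for $|x|\le\frac14$. The function
$U(m)=\int\varphi\,dm$ is Lipschitz and $C^1$, with $p_m=\varphi'$. At
$m=\delta_0$, \eqref{D} reads $U(m_t)=o(t)$. It fails in the following cases.
\begin{enumerate}
\item The flat variation with $m_t=(1-t)\delta_0+t\delta_{1/4}$ is
$1$-admissible, and $U(m_t)=t\varphi(\frac14)$.
\item The variation with $m_t=\delta_{t^\alpha}$ is Eulerian of exponent $q$,
since $\alpha t^{\alpha-1}\in L^q(0,1)$, and $U(m_t)=t$ for small $t$.
\item For each $n\ge1$, move a mass $2^{-n}$ from $0$ to $\frac14$ at constant
speed during $[2^{-n},2^{1-n}]$. This is a $1$-admissible Eulerian variation of
exponent $1$, and it agrees with (1) at the times $2^{-n}$.
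\end{enumerate}
\end{example}

\section{HJB equation}\label{sec:HJB}

\subsection{Model description}
In the model of \cite{CMQ}, a state $z=(t,\xi,\mu)$ consists of the time, the
position of a leader and the distribution of the followers. The state space
$X=[0,T]\times\T\times\PP(\T)$ is compact for the distance given by
$d_X^2(z,z')=|t-t'|^2+|\xi-\xi'|^2+W_2^2(\mu,\mu')$.

We assume that $L:X\to\R$ is Lipschitz, and that $F:X\rightrightarrows\R^d$ and
$G:X\times\T\rightrightarrows\R^d$ have nonempty compact convex values and are
Lipschitz for the Hausdorff distance. A \emph{control at} $z$ is a pair $(u,w)$
with $u\in F(z)$ and $w$ a Borel field such that $w(x)\in G(z,x)$ for
$\mu$-a.e.\ $x$. The Hamiltonian is
\[
H(z,a,p)=L(z)+\inf\Big\{\langle a,u\rangle+\int\langle p,w\rangle\,d\mu:\
(u,w)\text{ is a control at }z\Big\}.
\]

\begin{definition}[\cite{CMQ}]\label{def:visc}
Fix $q>1$, and let $V:X\to\R$. For $t<T$, the set $\partial^+V(z)$ consists of
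the triples $(c,a,p)\in\R\times\R^d\times L^2_\mu$ such that, for every
$q$-admissible variation $\pi_h\in\Pi(\mu,m_h)$,
\[
V(t+h,\xi+\zeta,m_h)-V(z)\le ch+\langle a,\zeta\rangle
+\int\langle p(x),y-x\rangle\,d\pi_h+o(h+|\zeta|)
\]
as $h\to0^+$, $\zeta\to0$. Put $\partial^-V=-\partial^+(-V)$. We call $V$ a
\emph{subsolution} if $c+H(z,a,p)\ge0$ on every $\partial^+V(z)$, and a
\emph{supersolution} if $c+H(z,a,p)\le0$ on every $\partial^-V(z)$.
\end{definition}

\subsection{Comparison principle}
We double the variables with $d_X^2$, as in \cite{CQ,CMQ}. The splitting of
atoms is again the obstacle.

\begin{remark}
Take $d=1$, $L=0$, $F=\{0\}$, $G=[-1,1]$, $\mu=\delta_0$ and
$\mu'=\frac12(\delta_{-r}+\delta_r)$ with $r$ small. Let $p,p'$ be the
conditional means of $x-x'$ given $x$ and given $x'$, under the only plan in
$\Pi(\mu,\mu')$. Then $p=0$ and $|p'|=r$, so
$H(z,0,p/\varepsilon)-H(z',0,p'/\varepsilon)=r/\varepsilon$. This is not
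$O(r+r^2/\varepsilon)$, the bound stated in Proposition 5.7 of \cite{CMQ} and
used there to prove comparison.
\end{remark}

We replace that bound by a one-sided version of Proposition \ref{prop:lines}.
Reductions to finitely many particles enter other comparison proofs as well,
see \cite{CGKPR,DJS}.

Given $z,z'\in X$, put $\rho=d_X(z,z')$ and fix a $W_2$-optimal plan
$\pi\in\Pi(\mu,\mu')$. For $u\in\R^d$ and $w=w(x,x')$ in $L^2_\pi$, set
\[
\Lambda(u,w)=(t-t')+\langle\xi-\xi',u\rangle
+\int\langle x-x',w\rangle\,d\pi(x,x').
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|\Lambda(u,w)-\Lambda(\hat u,\hat w)|
\le\rho\,\big(|u-\hat u|+\|w-\hat w\|_{L^2_\pi}\big).
\end{equation}
Let $(x,x')$ be a random pair with law $\pi$, let $\Delta$ be a bounded random
vector, and let $\tilde z=(t+h,\xi+\zeta,\mathrm{Law}(x+\Delta))$. A distance on
$\T$ is at most the norm of any representative of the difference. Expanding the
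squares, we get
\begin{equation}\label{eq:sq}
\frac{d_X^2(\tilde z,z')-\rho^2}2\le(t-t')h+\langle\xi-\xi',\zeta\rangle
+\mathbb E\langle x-x',\Delta\rangle
+\frac{h^2+|\zeta|^2+\mathbb E|\Delta|^2}2 .
\end{equation}
If $z'$ is moved instead of $z$, the three linear terms change sign.

\begin{lemma}\label{lem:test}
Let $t,t'<T$ and $\varepsilon>0$.
\begin{enumerate}
\item If $V$ is a subsolution and $V-d_X^2(\cdot,z')/2\varepsilon$ is maximal at
$z$, then $\varepsilon^{-1}\Lambda(u,w(x))+L(z)\ge0$ for every control $(u,w)$
at $z$.
\item If $V$ is a supersolution and $V+d_X^2(z,\cdot)/2\varepsilon$ is minimal
at $z'$, then $\varepsilon^{-1}\Lambda(u',w'(x'))+L(z')\le\varepsilon$ for some
control $(u',w')$ at $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p(x)=\mathbb E[x-x'\mid x]$, and let $\{\pi_h\}$ be a $q$-admissible
variation from $\mu$. Choose $y$, conditionally independent of $x'$ given $x$,
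such that $(x,y)$ has law $\pi_h$, and put $\Delta=y-x$. Then
$\mathbb E\langle x-x',\Delta\rangle=\int\langle p(x),y-x\rangle\,d\pi_h$. Since
$\Delta$ is bounded, $\mathbb E|\Delta|^2=O(h^{\min\{q,2\}})=o(h)$. By
\eqref{eq:sq}, $\varepsilon^{-1}(t-t',\xi-\xi',p)\in\partial^+V(z)$, which gives
(1). In case (2), conditioning on $x'$ gives in the same way
$\varepsilon^{-1}(t-t',\xi-\xi',\mathbb E[x-x'\mid x'])\in\partial^-V(z')$, and
we take an $\varepsilon$-optimal control in $H$.
\end{proof}

\begin{proposition}\label{prop:sub}
Let $V$ be an $\ell$-Lipschitz subsolution, and let $\sigma,\mu_\tau$ be as in
Proposition \ref{prop:lines}. Given $t_0\ge0$, $0<h<T-t_0$, $\xi_0\in\T$ and
$u\in\R^d$, set $z_\tau=(t_0+\tau,\xi_0+\tau u,\mu_\tau)$ and
\[
e(\tau)=\dist(u,F(z_\tau))
+\big\|\dist\big(v,G(z_\tau,x+\tau v)\big)\big\|_{L^2_\sigma}.
\]
Then
\[
V(z_h)-V(z_0)\ge-\int_0^h\big(L(z_\tau)+2\ell e(\tau)\big)\,d\tau .
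\]
\end{proposition}

\begin{proof}
As before, both sides pass to the limit in $\sigma$, so we may assume that
$\sigma$ has finitely many atoms $(x_i,v_i)$. By additivity and continuity in
time, it suffices to prove the inequality over a compact interval
$J\subset[0,h]$ without collisions. On $J$ the particles are uniformly
separated, so there are fields $b_\tau$, Lipschitz uniformly in $\tau\in J$,
with $b_\tau(x_i+\tau v_i)=v_i$. Below, $C$ may depend on $\sigma$ and $J$, but
not on $\tau$ or $\varepsilon$.

Consider the sup-convolution (cf.\ \cite{LL})
\[
V^\varepsilon(z')=\max_{z\in X}\big\{V(z)-d_X^2(z,z')/2\varepsilon\big\}.
\]
It is continuous, and $V\le V^\varepsilon\le V+\ell^2\varepsilon/2$. Fix
$\tau\in J$, take $z'=z_\tau$, and let $z$ be a maximizer. Then
$\rho\le2\ell\varepsilon$, so $t<T$ for small $\varepsilon$, uniformly in
$\tau$. Let $\hat u$ and $\hat w(x)$ be the projections of $u$ on $F(z)$ and of
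$b_\tau(x)$ on $G(z,x)$. They form a control at $z$. Since $F$, $G$ and
$b_\tau$ are Lipschitz,
\[
|u-\hat u|+\|b_\tau(x')-\hat w(x)\|_{L^2_\pi}\le e(\tau)+C\rho .
\]
Use $z$ as a competitor in $V^\varepsilon(z_{\tau+s})$. Then \eqref{eq:sq},
\eqref{eq:CS} and Lemma \ref{lem:test}(1) give, in this order,
\begin{align*}
\liminf_{s\to0^+}\frac{V^\varepsilon(z_{\tau+s})-V^\varepsilon(z_\tau)}s
&\ge\frac{\Lambda(u,b_\tau(x'))}\varepsilon
\ge\frac{\Lambda(\hat u,\hat w(x))}\varepsilon-2\ell\big(e(\tau)+C\rho\big)\\
&\ge-L(z_\tau)-2\ell e(\tau)-C\varepsilon .
\end{align*}
We conclude by applying (MV) on $J$ and letting $\varepsilon\to0^+$.
\end{proof}

The next result contains Theorem 5.8 of \cite{CMQ} for every $q>1$.

\begin{theorem}[Comparison principle]
Let $V_1$ be a Lipschitz subsolution and $V_2$ a Lipschitz supersolution in the
sense of Definition \ref{def:visc}. If $V_1\le V_2$ at $t=T$, then $V_1\le V_2$
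on $X$.
\end{theorem}

\begin{proof}
Let $\ell$ be a common Lipschitz constant. Suppose that $M=\max(V_1-V_2)>0$, and
put $\eta=M/(2T)$. Let $(z,z')$ maximize
\[
\Phi(z,z')=V_1(z)-V_2(z')-\frac{d_X^2(z,z')}{2\varepsilon}-\eta(T-t).
\]
From $\Phi(z,z')\ge\Phi(z,z)$ we get $\rho\le2\ell\varepsilon$. Moreover,
$M/2\le\Phi(z,z')\le2\ell(T-t)+\ell\rho$, so $t,t'<T$ for small $\varepsilon$.

Take $(u',w')$ from Lemma \ref{lem:test}(2), applied to $V_2$. Let $u$ and
$w(x,x')$ be the projections of $u'$ on $F(z)$ and of $w'(x')$ on $G(z,x)$. Then
$|u-u'|+\|w-w'(x')\|_{L^2_\pi}\le C\rho$, with $C$ independent of $\varepsilon$.
Apply Proposition \ref{prop:sub} to $V_1$, with $z_0=z$, this $u$, and $\sigma$
the law of $(x,w(x,x'))$. The function $e$ is continuous and $e(0)=0$. Together
with $\Phi(z_h,z')\le\Phi(z,z')$ and \eqref{eq:sq}, this gives, as $h\to0^+$,
\[
-hL(z)+o(h)\le V_1(z_h)-V_1(z)
\le\frac h\varepsilon\Lambda(u,w)-\eta h+o(h).
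\]
By \eqref{eq:CS} and the choice of $(u',w')$, it follows that
\[
\eta\le\frac{\Lambda(u,w)}\varepsilon+L(z)
\le\varepsilon+C\rho+\frac{C\rho^2}\varepsilon=O(\varepsilon),
\]
which is impossible for small $\varepsilon$.
\end{proof}

\end{document}
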